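# A Short Proof of the Reich–Sabach Strong Convergence Theorems in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Sabach showed that two projection algorithms, both with vanishing computational errors, converge strongly to a common fixed point of finitely many Bregman strongly nonexpansive operators, provided such a point exists and the asymptotic fixed points of each operator are fixed. We derive both theorems from the definitions by one short argument. It applies to every real-valued, convex and Gâteaux differentiable function which is bounded and totally convex on bounded sets. Quasi-Bregman nonexpansivity may replace strong nonexpansivity, and the errors need only vanish along a common subsequence.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C25.

*Key words and phrases.* Bregman distance, Bregman projection, common fixed point, hybrid method, reflexive Banach space, shrinking projection method, totally convex function.

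## 1. Introduction

Throughout this note, $X$ is a real reflexive Banach space with dual $X^*$. Their norms are $\|\cdot\|$ and $\|\cdot\|_*$, the duality pairing is $\langle\cdot,\cdot\rangle$, and $\mathbb N=\{0,1,2,\dots\}$.

A classical way to obtain strong convergence in Hilbert space is to project the starting point onto successive outer approximations of the solution set. The idea is due to Haugazeau [8]. It underlies the hybrid method of Nakajo and Takahashi [10] and the shrinking projection method of Takahashi, Takeuchi and Kubota [13], and it was carried to Banach spaces in [6, 3]. Reich and Sabach [11, Theorems 1 and 2] proved the convergence of Bregman versions of both methods in the presence of computational errors.

Their proof draws on five imported propositions. It shows that every weak cluster point of the iterates is a common fixed point, and then applies a weak-to-strong convergence principle (for principles of this kind, see also [3] and [7, Proposition 2.5]). Among later arguments, the closest we know are those of Bauschke, Chen and Wang [2], in finite dimensions, and of Uba [14, Theorem 4.4]. They treat shrinking methods, for which the iterates can be shown to form a Cauchy sequence, and they need a weaker closedness property of the operators. Both include a step which bounds the values of the operators along the iteration, under an assumption that is not made in [11] (see Remark 2).

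Our aim is to prove both theorems of [11], at full strength, with less. The proof rests on one lemma and one inequality. The lemma compares the Bregman distance with the norm when only its *first* argument is bounded, so the values of the operators never have to be estimated. The inequality, (3.4), produces one weak cluster point which is a common fixed point. Evaluated at that point, the same inequality gives strong convergence of the whole sequence. Thus we need no weak-to-strong principle, no Cauchy argument, no conjugate function and no continuity of the gradient. Apart from elementary convexity, we use only two textbook facts: bounded sequences in $X$ have weakly convergent subsequences, and closed convex sets are weakly closed.

The ingredients have precedents. Inequality (3.4) and the induction leading to it are standard for Haugazeau-type methods [3, 7, 11]. That the hybrid and shrinking methods can be analyzed alike was observed, in other settings, in [1, 5]. The sources of the lemma are given in Section 2.2. What we offer is a shorter route from these ideas to the theorems.

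Section 2 contains the definitions and two lemmata, Section 3 the convergence theorems, and Section 4 an application to convex feasibility.

## 2. Preliminaries

### 2.1. Some facts about the Bregman distance

For a convex and Gâteaux differentiable $f:X\to\mathbb R$, the *Bregman distance* is
$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge 0.$$
Expanding this definition gives, for all $x,y,z\in X$,
$$D_f(x,y)+D_f(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle, \tag{2.1}$$
$$D_f(z,y)=D_f(z,x)+D_f(x,y)+\langle\nabla f(x)-\nabla f(y),z-x\rangle. \tag{2.2}$$
As the supremum of its tangent affine functions, $f$ is weakly lower semicontinuous, and so is each convex function $D_f(\cdot,x)$. The difference $D_f(\cdot,y)-D_f(\cdot,x)$ is continuous and affine. Hence the set $\{z: D_f(z,y)\le D_f(z,x)\}$ is closed and convex.

### 2.2. A property of totally convex functions

The function $f$ is *totally convex on bounded sets* (see [4]) if
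$$\upsilon_f(E,t):=\inf\{D_f(y,x): x\in E,\ \|y-x\|=t\}>0$$
for every nonempty bounded $E\subset X$ and every $t>0$. In particular, $D_f(y,x)=0$ then forces $y=x$. Our standing assumption is:

**(H)** *$f:X\to\mathbb R$ is convex, Gâteaux differentiable, bounded on bounded sets and totally convex on bounded sets.*

The implication "$\Rightarrow$" below is usually stated with the second sequence bounded [4, Lemma 2.1.2]. For the squared norm of a smooth and uniformly convex space, Kamimura and Takahashi [9] showed that boundedness of either sequence suffices. The device of passing to an intermediate point of a segment was used by Solodov and Svaiter [12] for a related result in finite dimensions.

**Lemma 1.** *Assume* (H). *If $\{a_n\}\subset X$ is bounded and $\{b_n\}\subset X$ is arbitrary, then*
$$D_f(a_n,b_n)\to0\iff\|a_n-b_n\|\to0 .$$

**Proof.** ($\Rightarrow$) Fix $\varepsilon>0$ and a bounded set $E$ containing the closed balls of radius $\varepsilon$ about all the $a_n$. Suppose that $\|a_n-b_n\|>\varepsilon$, and let $c$ be the point of the segment $[a_n,b_n]$ with $\|a_n-c\|=\varepsilon$. Then $a_n-c$ is a positive multiple of $c-b_n$, so $\langle\nabla f(c)-\nabla f(b_n),a_n-c\rangle\ge0$ by (2.1). Now (2.2) gives
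$$D_f(a_n,b_n)\ge D_f(a_n,c)\ge\upsilon_f(E,\varepsilon)>0 .$$
This can happen for only finitely many $n$.

($\Leftarrow$) Both sequences are now bounded. So are their gradients, because $\|\nabla f(x)\|_*\le\sup_{\|h\|\le1}f(x+h)-f(x)$ by convexity. By (2.1),
$$D_f(a_n,b_n)\le\|\nabla f(a_n)-\nabla f(b_n)\|_*\,\|a_n-b_n\|\to0. \qquad\square$$

### 2.3. Some facts about Bregman projections

Given $x_0\in X$, put $g:=D_f(\cdot,x_0)$. If $g$ has exactly one minimizer over a set $K$, this point is the *Bregman projection* $\operatorname{proj}^f_K(x_0)$. For $x\in X$, let
$$Q(x):=\{z\in X:\langle\nabla f(x_0)-\nabla f(x),z-x\rangle\le0\}.$$
This set is closed and convex, and $Q(x_0)=X$. By (2.2) with $y=x_0$,
$$z\in Q(x)\iff D_f(z,x)\le g(z)-g(x). \tag{2.3}$$
The next lemma is well known (*cf.* [4]). We prove it to keep the argument complete.

**Lemma 2.** *Assume* (H). *The sublevel sets of $g$ are bounded. If $K\subset X$ is nonempty, closed and convex, then $x=\operatorname{proj}^f_K(x_0)$ exists and $K\subset Q(x)$.*

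**Proof.** If $r:=\|z-x_0\|\ge1$, then convexity and $g(x_0)=0$ give
$$g(z)\ge r\,g\bigl(x_0+(z-x_0)/r\bigr)\ge r\,\upsilon_f(\{x_0\},1),$$
which proves the first assertion. A minimizing sequence for $g$ over $K$ therefore has a weakly convergent subsequence. Its limit $x$ lies in $K$ and is a minimizer. For $z\in K$, the derivative of $g$ at $x$ in the direction $z-x$ is nonnegative, which means that $z\in Q(x)$. If $z$ is also a minimizer, then $D_f(z,x)=0$ by (2.3), so $z=x$. $\square$

### 2.4. Quasi-Bregman nonexpansive operators

Let $F(T)$ be the fixed point set of $T:X\to X$. The set $\hat F(T)$ of *asymptotic fixed points* consists of the weak limits of sequences $\{w_n\}$ with $\|w_n-Tw_n\|\to0$; it contains $F(T)$. The operator $T$ is *quasi-Bregman nonexpansive* (QBNE) if
$$D_f(u,Tx)\le D_f(u,x)\qquad\text{for all }u\in F(T),\ x\in X. \tag{2.4}$$
The definition of a *Bregman strongly nonexpansive* (BSNE) operator [11, Section 2.5] requires this inequality for all $u\in\hat F(T)$, along with a further condition that we shall not use. Thus every BSNE operator is QBNE.

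## 3. Two Strong Convergence Theorems

Let $T_1,\dots,T_N:X\to X$ be operators and let $\{e^i_n\}_{n\in\mathbb N}\subset X$, $1\le i\le N$, be sequences of errors. The first algorithm of [11] is
$$
\begin{cases}
x_0\in X,\\
y_n^i=T_i(x_n+e_n^i),\\
C_n=\{z\in X: D_f(z,y_n^i)\le D_f(z,x_n+e_n^i),\ 1\le i\le N\},\\
Q_n=Q(x_n),\\
x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0),\qquad n\in\mathbb N.
\end{cases}\tag{3.1}
$$

**Theorem 1.** *Assume* (H). *Suppose that each $T_i$ is QBNE with $\hat F(T_i)=F(T_i)$, and that $F:=\bigcap_{i=1}^NF(T_i)$ is nonempty. Then* (3.1) *defines a sequence $\{x_n\}_{n\in\mathbb N}$ for every $x_0\in X$ and every choice of the errors. If*
$$\liminf_{n\to\infty}\ \max_{1\le i\le N}\|e_n^i\|=0, \tag{3.2}$$
*then $\operatorname{proj}^f_F(x_0)$ exists and $x_n\to\operatorname{proj}^f_F(x_0)$ in norm.*

**Proof.** There are three claims.

**Claim 1.** *The sequence is well defined and, for all $n$ and $i$,*
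$$F\cup\{x_{n+1}\}\subset Q(x_n)\qquad\text{and}\qquad D_f(x_{n+1},y_n^i)\le D_f(x_{n+1},x_n+e_n^i). \tag{3.3}$$

Suppose that $x_n$ is defined and $F\subset Q_n$, as is the case for $n=0$. By (2.4), the closed convex set $C_n\cap Q_n$ contains $F$. Lemma 2 shows that $x_{n+1}$ is defined and that $F\subset C_n\cap Q_n\subset Q_{n+1}$. This completes the induction, and (3.3) follows because $x_{n+1}\in C_n\cap Q_n$.

The rest of the proof uses the algorithm only through (3.3). By (2.3),
$$0\le D_f(z,x_n)\le g(z)-g(x_n)\qquad\text{for all }z\in F\cup\{x_{n+1}\}. \tag{3.4}$$
Hence $\{g(x_n)\}$ is nondecreasing, its limit $\ell$ satisfies $\ell\le\inf_Fg<\infty$, and $D_f(x_{n+1},x_n)\to0$.

**Claim 2.** *There is a point $p\in F$ with $g(p)\le\ell$.*

The sequence $\{x_n\}$ is bounded by Lemma 2. In view of (3.2), there is an infinite set $M\subset\mathbb N$ along which all the errors tend to zero and $x_n$ converges weakly to some $p$. Weak lower semicontinuity gives $g(p)\le\ell$.

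Fix $i$, put $w_n:=x_n+e_n^i$, and let $n\to\infty$ in $M$. We apply Lemma 1 three times, always with $a_n=x_{n+1}$. First, $x_{n+1}-x_n\to0$, and hence $x_{n+1}-w_n\to0$. Second, $D_f(x_{n+1},w_n)\to0$, and hence $D_f(x_{n+1},T_iw_n)\to0$ by (3.3). Third, $x_{n+1}-T_iw_n\to0$. Thus $w_n-T_iw_n\to0$ while $w_n\rightharpoonup p$, so $p\in\hat F(T_i)=F(T_i)$. Since $i$ was arbitrary, $p\in F$.

**Claim 3.** *The projection $\operatorname{proj}^f_F(x_0)$ exists and is the strong limit of $\{x_n\}$.*

By Claim 2, $g$ attains its infimum over $F$, and this infimum is $\ell$. If $p$ is any minimizer, then (3.4) gives, along the whole sequence,
$$D_f(p,x_n)\le\ell-g(x_n)\to0 .$$
So $x_n\to p$ by Lemma 1. In particular, the minimizer is unique, and $p=\operatorname{proj}^f_F(x_0)$. $\square$

The second algorithm of [11] is a shrinking projection method. With the $N$ constraints of each step collected in one set, it reads
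$$
\begin{cases}
x_0\in X,\quad C_0=X,\\
y_n^i=T_i(x_n+e_n^i),\\
C_{n+1}=\{z\in C_n: D_f(z,y_n^i)\le D_f(z,x_n+e_n^i),\ 1\le i\le N\},\\
x_{n+1}=\operatorname{proj}^f_{C_{n+1}}(x_0),\qquad n\in\mathbb N.
\end{cases}\tag{3.5}
$$

**Theorem 2.** *Let $f$, $T_1,\dots,T_N$ and $F$ satisfy the assumptions of Theorem 1. Then* (3.5) *defines a sequence $\{x_n\}_{n\in\mathbb N}$ for every $x_0\in X$ and every choice of the errors. If* (3.2) *holds, then $x_n\to\operatorname{proj}^f_F(x_0)$ in norm.*

**Proof.** By induction, using (2.4) and Lemma 2, each $C_n$ is a closed convex set containing $F$, each $x_n$ is defined, and $C_n\subset Q(x_n)$. Since $x_{n+1}\in C_{n+1}\subset C_n$, property (3.3) holds. The rest of the proof of Theorem 1 applies unchanged. $\square$

**Remark 1.** Theorems 1 and 2 of [11] are special cases of the above. There $f:X\to\mathbb R$ is Legendre, hence convex and Gâteaux differentiable, and it is bounded and totally convex on bounded sets, so (H) holds. The operators are BSNE, hence QBNE, and they satisfy $\hat F(T_i)=F(T_i)$ and $F\ne\varnothing$. The errors tend to zero, so (3.2) holds. The uniform Fréchet differentiability assumed in [11] is not needed.

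**Remark 2.** The form of Lemma 1 matters in the passage from $D_f(x_{n+1},y_n^i)\to0$ to $x_{n+1}-y_n^i\to0$. At this point [11] invokes the version with bounded second argument, and obtains the boundedness of $\{y_n^i\}$ only afterwards. Lemma 1 justifies that step.

In [2, Lemma 3.5] and [14, Theorem 4.4], the corresponding sequence is bounded first, using the boundedness of the sublevel sets of $D_f(u,\cdot)$. That property does not follow from the hypotheses of [11]. Indeed, $f(t)=e^t$ on $\mathbb R$ satisfies them, yet $D_f(0,t)=1+(t-1)e^t\le1$ for all $t\le1$.

## 4. Convex Feasibility Problems

The first application in [11] needs nothing beyond Lemma 2, so it too holds under (H) and (3.2).

**Corollary 1.** *Assume* (H) *and* (3.2). *Let $K_1,\dots,K_N\subset X$ be closed convex sets with nonempty intersection $K$, and take $T_i=\operatorname{proj}^f_{K_i}$. Then, for every $x_0\in X$, the sequences defined by* (3.1) *and* (3.5) *both converge in norm to $\operatorname{proj}^f_K(x_0)$.*

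**Proof.** Clearly $F(T_i)=K_i$. For $x\in X$ and $u\in K_i$, Lemma 2 and (2.3), with $x$ in the role of $x_0$, give
$$D_f(u,T_ix)\le D_f(u,x)-D_f(T_ix,x)\le D_f(u,x),$$
so $T_i$ is QBNE. If $w_n\rightharpoonup p$ and $w_n-T_iw_n\to0$, then $T_iw_n\rightharpoonup p$, and $p\in K_i$ because $K_i$ is weakly closed. Hence $\hat F(T_i)=F(T_i)$, and Theorems 1 and 2 apply. $\square$
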